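\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Uncertainty Sampling and the Exponent of Double Descent\\ in Random Features Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian random features regression, the asymptotic risk of the posterior mean diverges at the interpolation boundary, while the posterior predictive variance does not. We ask whether the peak in the risk survives when the posterior chooses its own training inputs, each from $K$ random candidates. If it chooses the largest predictive variance, the peak remains of the order of the sample size $n$. We find its limit law, which concentrates at about $0.117/\log K$ for large $K$. With noisy labels, no rule that ignores the labels gains more than a factor of order $\log K$. If the posterior instead chooses the predictive mean closest to zero, the exponent changes. Two candidates lower the peak to $n^{1-2/\pi+o(1)}$, and for every fixed $K$ this rule has the smallest exponent of all selection rules. The proofs show that the null space of the feature matrix becomes Gaussian however its rows are selected.
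\end{abstract}

\section{Introduction}

The risk of ridgeless random features (RF) regression diverges as the sample size $n$ approaches the number of features $N$ \citep{mei}. This is the peak of the double descent curve. \citet{baek} compared the risk with the posterior predictive variance (PPV) of the corresponding Bayesian model, and found that the limiting PPV stays finite at $n=N$. Both analyses take the training inputs to be independent.

A predictive variance is also a tool for collecting data. In \emph{uncertainty sampling}, the next label is requested where the PPV is largest \citep{mackay}. There is a good reason to expect this to remove double descent. The peak arises because the last feature vectors lie almost in the span of the earlier ones. Under a vague prior, the PPV at an input is proportional to the squared distance of its feature vector from that span. Uncertainty sampling therefore acts directly against the cause of the peak.

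We ask how much of the peak is left. Each training input is chosen from $K$ fresh candidates. Our findings are the following.
\begin{enumerate}
\item Under uncertainty sampling with fixed $K$, the risk at $n=N$ is still of order $n$. Its limit law is an explicit infinite product, and its scale is the limiting PPV of \citet{baek}.
\item For large $K$ the gain is a factor of order $\log K$. If the labels are noisy, no rule that ignores them does better, even when $K$ grows with the dimension $d$. Such a rule needs exponentially many candidates to keep the risk bounded.
\item Rules based on the posterior \emph{mean} change the exponent of the peak. Choosing the smallest absolute prediction gives the exponent $\E\min_{j\le K}g_j^2$, for independent standard normal $g_j$. This is optimal, even among rules that see the labels of all candidates.
\item The absence of double descent in the PPV depends on the exponent being one. With other exponents the PPV vanishes or diverges as the boundary is approached.
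\end{enumerate}

Section \ref{s2} describes the model, the selection rules and related work. Section \ref{s3} states the results, and Section \ref{s4} discusses their scope. All proofs are in the Appendix.

\section{Background on Random Features with Selected Inputs}\label{s2}

An input $x$ is uniform on the sphere of radius $\sqrt d$ in $\R^d$. Its label is
\[
y=f_d(x)+\epsilon,\qquad f_d(x)=\beta_0+\langle\beta,x\rangle+f^{NL}_d(x).
\]
The noise $\epsilon$ is independent of everything else. It has a fixed law with mean zero, variance $\tau^2\ge0$ and finite fourth moment. Let $W\in\R^{N\times d}$ have independent rows, uniform on the unit sphere. For an activation $\sigma$, put
\[
\bs(x)=\sigma(Wx)\in\R^N,\qquad f_a(x)=\langle a,\bs(x)\rangle .
\]
We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the operator norm of a matrix and the $L^2$ norm of a function or random variable.

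\subsection{The Posterior under a Vague Prior}

Given $n$ training pairs, let $A\in\R^{n\times N}$ have rows $\bs(x_i)$, and let $\mathbf y$ be the vector of labels. With a Gaussian prior, a Gaussian likelihood and ridge penalty $\ell|a|^2$, the posterior mean has weights $\hat a=(A^TA+\ell I)^{-1}A^T\mathbf y$. \citet{baek} fit the likelihood variance by empirical Bayes, which gives the PPV
\[
s^2(x)=\frac{\langle\mathbf y,\mathbf y-A\hat a\rangle}{n}\Big(1+\bs(x)^T(A^TA+\ell I)^{-1}\bs(x)\Big).
\]
In their notation, $\ell=Nn\lambda/d$. We let $\ell\to0^+$ at fixed dimensions, so that $\hat a=A^+\mathbf y$. If $A$ has full row rank, then
\begin{equation}\label{ppv}
s^2(x)=\frac{|\hat a|^2}{n}\,|\Pi\bs(x)|^2,
\end{equation}
where $\Pi$ is the orthogonal projection onto $\ker A$. With $\hat f=f_{\hat a}$, the risk and the expected PPV are
\[
R_{RF}=\|f_d-\hat f\|^2,\qquad S^2_{RF}=\E_x\,s^2(x).
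\]
Both average over a uniform test input, whatever the training design.

\subsection{Selection Rules}

In each round, $K$ fresh independent pairs $(x,y)$ are drawn. One joins the training set and the others are discarded. A \emph{rule} is any way of making this choice that does not look at later rounds. It may be randomized, and it may use $W$, $f_d$ and the labels of the candidates. We single out three kinds.
\begin{itemize}
\item \emph{Uncertainty sampling} maximizes $|\Pi\bs(x)|$, and hence \eqref{ppv}, over the candidates. Ties go to the smallest index.
\item A \emph{label-blind rule} uses only $W$, the inputs seen so far and independent randomness. Uncertainty sampling is label-blind. So are its versions with a fixed positive ridge, and rules that minimize the integrated posterior variance at fixed hyperparameters.
\item A \emph{mean rule} chooses the index $J(\hat f(x_1),\dots,\hat f(x_K))$, where $x_1,\dots,x_K$ are the candidates and $\hat f$ is the current posterior mean. Here $J:\R^K\to\{1,\dots,K\}$ is a fixed function, continuous almost everywhere and invariant under positive scaling. The choice $J(t)=\arg\min_j|t_j|$ is \emph{margin sampling}.
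\end{itemize}
Each of these three kinds needs only one label per round.

\subsection{Previous Works}

For independent inputs, the asymptotic RF risk was computed by \citet{mei} and extended to polynomial scalings by \citet{hu}. The PPV was studied by \citet{baek}, and under contamination by \citet{caprio}. These works fix a positive ridge before the dimensions grow, so they do not determine the height of the peak. The recent local laws of \citet{fan} and \citet{ma} cover nonlinear features, but assume independent samples.

Exact high-dimensional results on data selection mostly use a score from a separate model, which keeps the selected points independent \citep{sorscher,kolossov}. For classification, \citet{cui} study active learning by the replica method, and \citet{tifrea} show that margin sampling can be worse than random sampling. \citet{shoham} propose design criteria for overparameterized regression. We know of no earlier result that gives the height or the exponent of the peak for a sequentially selected design. The strong effect of a second candidate recalls the balanced allocations of \citet{azar}.

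Several ideas in the proofs come from elsewhere. The best interpolator was used as a benchmark by \citet{muthukumar}. Gaussian approximation of projections onto a null space is central to \citet{tao} and \citet{nguyen}, who treat independent entries. A central limit theorem for RF predictors with delocalized weights appears in \citet{goldt}. Our coupling uses the martingale embedding of \citet{eldan}. The moving ridge in our lower bound is a variant of the barrier method of \citet{batson}.

\section{Results}\label{s3}

\subsection{Asymptotic Characterization of Uncertainty Sampling}

We work in the setting of \citet{baek}, with a Lipschitz activation. ReLU is an example. The following assumptions hold throughout.

\begin{assump}
$N/d\to\psi\in(0,\infty)$ as $d\to\infty$.
\end{assump}

\begin{assump}
The function $\sigma$ is Lipschitz. For standard normal $g$, the numbers $\mu_0=\E\sigma(g)$, $\mu_1=\E g\sigma(g)$ and $\mu_*^2=\E\sigma(g)^2-\mu_0^2-\mu_1^2$ are nonzero.
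\end{assump}

\begin{assump}
The intercept $\beta_0$ is bounded and $|\beta|^2\to F_1^2$. The function $f_d^{NL}$ is an independent, centered, rotation invariant Gaussian process with no constant or linear component. Its pointwise variance tends to $F_*^2$, and $0<F_1^2+F_*^2+\tau^2<\infty$.
\end{assump}

Put $\zeta=\mu_1/\mu_*$, let $u\in(0,1)$ solve $(1-u)(1+\zeta^2u)=\psi\zeta^2u$, and define
\[
\cS_0^2=F_1^2u+F_*^2+\tau^2 .
\]
This is the finite value that the PPV formula of \citet{baek} takes at the boundary as $\lambda\to0^+$. Their $1/(1-\chi\zeta^2)$ is our $u$.

Let $g_l$ be standard normal, and let $X_l$ be the maximum of $K$ independent $\chi^2_l$ variables. Take all of these independent for $l\ge1$. For $m\ge0$ define
\begin{equation}\label{Xi}
\Xi_{K,m}=\lim_{M\to\infty}\frac1M\prod_{l=m+1}^M\Big(1+\frac{g_l^2}{X_l}\Big).
\end{equation}

\begin{prop}\label{p1}
Fix $K\ge1$. The limit \eqref{Xi} exists in $(0,\infty)$ almost surely. Under uncertainty sampling with $n=N-m$, the following hold.
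\begin{enumerate}
\item If $m\ge0$ is fixed, then $R_{RF}/n$ converges in law to $\cS_0^2\,\Xi_{K,m}$.
\item If $m\to\infty$ and $m\le N^{1-\eps_0}$ for some fixed $\eps_0>0$, then $(m/n)R_{RF}\to\cS_0^2$ in probability.
\end{enumerate}
\end{prop}

The limit in item 2 does not involve $K$. Thus, near the boundary, uncertainty sampling has a first-order effect only in the last $O(1)$ rounds. Proposition \ref{p1} includes noiseless linear targets. The next result measures the effect of those last rounds.

\begin{prop}\label{p2}
The variables \eqref{Xi} have the following properties.
\begin{enumerate}
\item $\Xi_{1,m}$ has the law of $1/\chi^2_{m+1}$.
\item $\E\,\Xi_{K,m}<\infty$ if and only if $K(m+1)\ge3$.
\item For fixed $m$ and $K\to\infty$, in probability,
\[
\Xi_{K,m}\log K\to c_*:=\frac12\exp\int_1^\infty\frac{\log(x-1-\log x)}{x^2}\,dx\approx0.117 .
\]
\end{enumerate}
\end{prop}

Item 1 is the law familiar from least squares with Gaussian design. By item 2, three candidates give the limiting peak a finite mean. By item 3, further candidates lower it only logarithmically. A better design criterion cannot improve this rate.

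\begin{prop}\label{p3}
Suppose $\tau^2>0$. For each $\eta>0$ there is $c>0$ with the following property. Let $K$ and $n$ depend on $d$ in any way such that $\Lambda:=|N-n|+\log(2K)\le cN$. Then every label-blind rule satisfies
\[
\liminf_{d\to\infty}\PP\big(R_{RF}\ge cN/\Lambda\big)\ge1-\eta .
\]
\end{prop}

In particular, the risk at $n=N$ diverges for every label-blind rule with $K=e^{o(d)}$. Propositions \ref{p1} and \ref{p2} show that the factor $1/\log K$ is attained when $d\to\infty$ first.

\subsection{Comparison with Selection by the Posterior Mean}

For $n=N-m$ define the observed exponent
\[
\hat\theta=\frac{\log R_{RF}}{\log\big(N/(m+1)\big)} .
\]
Let $g$ be a standard normal vector in $\R^K$, and put $\theta_K^-=\E\min_jg_j^2$ and $\theta_K^+=\E\max_jg_j^2$.

\begin{prop}\label{p4}
Fix $K\ge1$ and $\eps_0>0$, and let $0\le m\le N^{1-\eps_0}$.
\begin{enumerate}
\item For a mean rule $J$, we have $\hat\theta\to\E\,g_{J(g)}^2$ in probability.
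\item For every rule, $\theta_K^--o_P(1)\le\hat\theta\le\theta_K^++o_P(1)$. Margin sampling attains the lower bound. Choosing the largest $|\hat f(x)|$ attains the upper bound.
\item For every rule, $S^2_{RF}=(1+o_P(1))\,(m/n)\,R_{RF}$.
\end{enumerate}
\end{prop}

Since $g_1^2-g_2^2$ has the law of $2g_1g_2$, we get $\theta_2^\pm=1\pm2/\pi$. With two candidates per round, the risk at $n=N$ is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Candidate chosen & Risk at $n=N$\\
\hline
at random & of order $n$\\
larger $s^2(x)$ & of order $n$\\
smaller $|\hat f(x)|$ & $n^{1-2/\pi+o_P(1)}$\\
larger $|\hat f(x)|$ & $n^{1+2/\pi+o_P(1)}$\\
\hline
\end{tabular}
\end{center}
For large $K$ we have $\theta_K^-\sim\pi/K^2$. By Proposition \ref{p3}, a label-blind rule facing noisy labels needs $\log K\ge n^{2/\pi-o(1)}$ to match margin sampling with two candidates.

\subsection{Outline of the Argument}

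We follow the interpolator of smallest test error. When $l$ degrees of freedom remain, a new point multiplies its error by exactly $1+e^2/k$. Here $e$ is the normalized residual at that point, and $k\approx l$ is a whitened version of $|\Pi\bs(x)|^2$. If the chosen $e^2$ has mean $\theta$, the product of these factors grows like $(N/l)^\theta$.

The main task is to show that, at a fresh candidate, $(e,k)$ is close to an independent pair of a normal and a $\chi^2_l$ variable. This must hold although the rule has biased every earlier row. A rule with $K$ choices can slow the loss of a given direction from $\ker A$, but it cannot prevent it. We deduce that the null space becomes delocalized and isotropic under every rule. We then couple the features, projected onto this space, with a Gaussian vector.

\section{Discussion}\label{s4}

\noindent{\bf Interpretation.} Each halving of $N-n$ doubles the risk, so the peak is built up over many scales. At all but the last few scales, the PPV is nearly constant across inputs and nearly independent of the error. The posterior mean behaves differently. Near the boundary it is much larger than the target, so $|\hat f(x)|$ is essentially the error at $x$, and it is known before the label is requested.

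\medskip
\noindent{\bf Double Descent of the PPV.} For $1\le m\le N^{1-\eps_0}$, Proposition \ref{p4} gives $S^2_{RF}=(N/m)^{\theta-1+o_P(1)}$ under a rule of exponent $\theta$. The bounded PPV found by \citet{baek} is the case $\theta=1$. The ratio of risk to PPV is asymptotically $n/m$ under every rule, so selection does not repair the calibration of the posterior.

\medskip
\noindent{\bf Limitations.} Propositions \ref{p1} and \ref{p4} treat fixed $K$ and $n\le N$. For growing $K$ we prove only the lower bound of Proposition \ref{p3}. In particular, we do not know whether maximizing the PPV over the whole sphere keeps the risk bounded. Candidates are fresh in each round, so selection from a fixed pool is not covered. The results concern the vague prior, and a tuned ridge remains the simplest way to avoid the peak.

\begin{thebibliography}{99}\small
\bibitem[Azar et~al.(1999)]{azar} Y.~Azar, A.~Broder, A.~Karlin and E.~Upfal. Balanced allocations. \emph{SIAM J. Comput.}, 29, 1999.
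\bibitem[Baek et~al.(2023)]{baek} Y.~Baek, S.~I.~Berchuck and S.~Mukherjee. Asymptotics of Bayesian uncertainty estimation in random features regression. arXiv:2306.03783, 2023.
\bibitem[Batson et~al.(2012)]{batson} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem[Caprio et~al.(2026)]{caprio} M.~Caprio, K.~Papagiannouli, S.~L.~Chau and S.~Mukherjee. Robust predictive uncertainty and double descent in contaminated Bayesian random features. arXiv:2602.19126, 2026.
\bibitem[Cui et~al.(2020)]{cui} H.~Cui, L.~Saglietti and L.~Zdeborov\'a. Large deviations for the perceptron model and consequences for active learning. \emph{MSML}, 2020.
\bibitem[Eldan et~al.(2020)]{eldan} R.~Eldan, D.~Mikulincer and A.~Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.}, 48, 2020.
\bibitem[Fan et~al.(2026)]{fan} Z.~Fan, R.~Ma, E.~Paquette and Z.~Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.
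\bibitem[Goldt et~al.(2022)]{goldt} S.~Goldt, B.~Loureiro, G.~Reeves, F.~Krzakala, M.~M\'ezard and L.~Zdeborov\'a. The Gaussian equivalence of generative models for learning with shallow neural networks. \emph{MSML}, 2022.
\bibitem[Hu et~al.(2024)]{hu} H.~Hu, Y.~M.~Lu and T.~Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160, 2024.
\bibitem[Kolossov et~al.(2024)]{kolossov} G.~Kolossov, A.~Montanari and P.~Tandon. Towards a statistical theory of data selection under weak supervision. \emph{ICLR}, 2024.
\bibitem[Ma and Misiakiewicz(2026)]{ma} R.~Ma and T.~Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.
\bibitem[MacKay(1992)]{mackay} D.~J.~C.~MacKay. Information-based objective functions for active data selection. \emph{Neural Comput.}, 4, 1992.
\bibitem[Mei and Montanari(2022)]{mei} S.~Mei and A.~Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. \emph{Comm. Pure Appl. Math.}, 75, 2022. arXiv:1908.05355.
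\bibitem[Muthukumar et~al.(2020)]{muthukumar} V.~Muthukumar, K.~Vodrahalli, V.~Subramanian and A.~Sahai. Harmless interpolation of noisy data in regression. \emph{IEEE J. Sel. Areas Inf. Theory}, 1, 2020.
\bibitem[Nguyen and Vu(2016)]{nguyen} H.~H.~Nguyen and V.~H.~Vu. Normal vector of a random hyperplane. arXiv:1604.04897, 2016.
\bibitem[Pisier(1986)]{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.}, 1206, 1986.
\bibitem[Shoham and Avron(2023)]{shoham} N.~Shoham and H.~Avron. Experimental design for overparameterized learning with application to single shot deep active learning. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 45, 2023.
\bibitem[Sorscher et~al.(2022)]{sorscher} B.~Sorscher, R.~Geirhos, S.~Shekhar, S.~Ganguli and A.~Morcos. Beyond neural scaling laws: beating power law scaling via data pruning. \emph{NeurIPS}, 2022.
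\bibitem[Tao and Vu(2010)]{tao} T.~Tao and V.~Vu. Random matrices: the distribution of the smallest singular values. \emph{Geom. Funct. Anal.}, 20, 2010.
\bibitem[Tifrea et~al.(2023)]{tifrea} A.~Tifrea, J.~Clarysse and F.~Yang. Margin-based sampling in high dimensions: when being active is less efficient than staying passive. \emph{ICML}, 2023.
\bibitem[Tropp(2012)]{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\end{thebibliography}

\appendix
\section{Proofs}

The positive constants $c,C$ may change from line to line. They may depend on $K$, except in the proofs of Proposition \ref{p2}, item 3, and Proposition \ref{p3}. ``With high probability'' (w.h.p.) means with probability tending to one.

\subsection*{Preliminaries}

\noindent{\bf The feature covariance.} Let $Q_k$ be the Gegenbauer polynomials for dimension $d$, with $Q_k(1)=1$, applied entrywise. We use one fact from \citet[Appendix C of the arXiv version]{mei}. If $W$ has independent uniform unit rows, and their number is of order $d$, then
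\begin{equation}\label{geg}
\sup_{k\ge2}\|Q_k(WW^T)-I\|\to0\quad\text{in probability}.
\end{equation}
Also $\|W\|\le C$ w.h.p. Expanding in spherical harmonics gives, uniformly over square integrable $\varphi$,
\begin{equation}\label{cov}
\E_x\,\varphi(Wx)\varphi(Wx)^T=\varphi_0^2\one\one^T+\varphi_1^2WW^T+\varphi_*^2(I+o(1)).
\end{equation}
Here $\varphi_0^2,\varphi_1^2,\varphi_*^2$ are the squared norms of the constant, linear and remaining parts of $x\mapsto\varphi(x_1)$. For $\varphi=\sigma$ they tend to $\mu_0^2,\mu_1^2,\mu_*^2$. Hence
\begin{equation}\label{norms}
c\,(|a|+|\langle\one,a\rangle|)\le\|f_a\|\le C\,(|a|+|\langle\one,a\rangle|).
\end{equation}
Put $U=\E_x\bs\bs^T$ and $z(x)=U^{-1/2}\bs(x)$. Then $\E zz^T=I$, and $z$ is $C$-Lipschitz. By concentration on the sphere, an $L$-Lipschitz vector-valued map $F$ satisfies
\begin{equation}\label{conc}
\PP\Big(\big||F(x)|-(\E|F|^2)^{1/2}\big|>CL\sqrt t\Big)\le e^{-t},\qquad t\ge1.
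\end{equation}
In particular $\|f_a\|_{L^4}\le C\|f_a\|$. The Poincar\'e inequality gives, for symmetric $B$,
\begin{equation}\label{poin}
\Var(z^TBz)\le C\,\E|Bz|^2=C\|B\|_F^2 .
\end{equation}

\medskip
\noindent{\bf The approximation error.} Let $P$ be the $L^2$ projection onto $\{f_a\}$. Put $\alpha^2=\|y-Py\|^2$, and let $b(x)=x-\E[xz^T]z(x)$, a $C$-Lipschitz map with $\E bz^T=0$. Then
\begin{equation}\label{split}
y-Py=\langle\beta,b\rangle+f_d^{NL}+\epsilon+h_0,\qquad h_0=\beta_0(1-P1)-Pf_d^{NL}.
\end{equation}
Averaging the features shows that $\|1-P1\|^2\le C/N$. The covariance operator of $f_d^{NL}$ has bounded trace, and its eigenspaces have dimension at least $cd^2$. Its norm is therefore $O(d^{-2})$. It follows that $\E\|h_0\|^2\le C/N$ and $\|f_d^{NL}\|^2\to F_*^2$. The inner product of $\langle\beta,b\rangle$ and $f_d^{NL}$ is at most $|\beta|\,\|Pf_d^{NL}\|$ in modulus, which tends to zero.

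By \eqref{cov} and the Marchenko--Pastur law,
\[
d^{-1}\E|b|^2=d^{-1}\tr(I+\zeta^2W^TW)^{-1}+o(1)\to u .
\]
The bounded matrix $\E_xbb^T$ has a rotation invariant law, so $\|\langle\beta,b\rangle\|^2\to F_1^2u$. Altogether $\alpha^2\to\cS_0^2$ in probability.

The norm $\|f_d\|_{L^4}$ is bounded in probability. Up to and including Lemma \ref{l4}, we may thus condition on $(W,f_d)$ and assume \eqref{cov}, $\|W\|\le C$, $\alpha\ge c$ and $\|y\|_{L^4}\le C$. The $L^4$ and $L^2$ norms are then equivalent on the span $\mathcal H$ of $y$ and the features. By the Paley--Zygmund inequality there is $p_0>0$ such that each unit $h\in\mathcal H$ satisfies
\begin{equation}\label{small}
\PP\big(h^2\ge1/2\text{ at all $K$ fresh candidates}\big)\ge p_0 .
\end{equation}
In the other direction, a nonnegative function of the chosen candidate has conditional mean at most $K$ times its mean at a fresh pair.

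\medskip
\noindent{\bf The recursion.} \emph{Stage $l$} is the moment when $N-l$ points have been chosen, so $l$ decreases with time. At this stage let $\cN_l=\ker A$, with projection $\Pi_l$, and let $V_l=\{f_a:a\in\cN_l\}\subset L^2$. Evaluation at $x$ is represented by a vector $v_x\in V_l$. In orthonormal coordinates $v_x$ is a projection of $z(x)$. Put
\[
k_l(x)=\|v_x\|^2=\sup_{0\ne h\in V_l}h(x)^2/\|h\|^2 .
\]
If $x$ is chosen, then $V_{l-1}$ is the orthogonal complement of $v_x$ in $V_l$.

Call the round at stage $l$ \emph{regular} if $l/2\le k_l\le2l$ at all its candidates. While the rounds are regular, $A$ has full row rank and $\dim V_l=l$. By \eqref{conc}, the probability of an irregular round at some stage $l>M$ is at most $Ce^{-cM}$. All estimates for such stages refer to the process killed at the first irregular round.

Let $a_l$ minimize $\|y-f_a\|$ subject to $Aa=\mathbf y$. Put
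\[
r_l=y-f_{a_l},\qquad\Omega_l=\|r_l\|^2,\qquad e_l=r_l/\|r_l\| .
\]
Then $r_l\perp V_l$. If $(x,y)$ is chosen, $r_l-r_{l-1}$ is the shortest element of $V_l$ that takes the value $r_l(x,y)$ at $x$. Therefore
\begin{equation}\label{rec}
\Omega_N=\alpha^2,\qquad\Omega_{l-1}=\Omega_l\Big(1+\frac{e_l(x,y)^2}{k_l(x)}\Big).
\end{equation}

\subsection*{The null space under an arbitrary rule}

Fix $K$ and $\eps\in(0,1/10)$. Set $m_1=\lfloor N^{1-\eps}\rfloor$ and $m_2=\lfloor N^{1-2\eps}\rfloor$.

\begin{lemma}\label{l1}
Let $1\le m\le m'/2$, and let $\Phi$ be a linear functional on $V_{m'}$ that is known at stage $m'$. With probability at least $1-Ce^{-cm}$,
\[
\|\Phi|_{V_m}\|\le(m/m')^c\|\Phi\|,\qquad\Omega_m\ge(m'/m)^c\,\Omega_{m'} .
\]
\end{lemma}

\begin{proof}
Let $w_l\in V_l$ represent $\Phi|_{V_l}$. Let $I_l$ indicate that $w_l^2\ge\|w_l\|^2/2$ at all candidates of stage $l$. In a regular round,
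\[
\|w_{l-1}\|^2=\|w_l\|^2-\frac{w_l(x)^2}{k_l(x)}\le\|w_l\|^2\Big(1-\frac{I_l}{4l}\Big).
\]
By \eqref{small}, $I_l$ has conditional mean at least $p_0$. Since $\sum_{l>m}l^{-2}\le1/m$, Azuma's inequality gives $\sum_{m<l\le m'}I_l/l\ge c\log(m'/m)$ with probability at least $1-e^{-cm}$. This proves the first bound. For the second, use $e_l$ in place of $w_l$ and apply \eqref{rec}.
\end{proof}

\begin{lemma}\label{l2}
There is $c>0$ such that, with $\delta=N^{-c}$, the following holds w.h.p. For some $\varsigma\in[1/C,C]$ and all $a\in\cN_{m_1}$,
\begin{equation}\label{geom}
\big|\|f_a\|-\varsigma|a|\big|\le\delta|a|,\qquad
|a|_\infty+|WW^Ta|_\infty+|\langle\one,a\rangle|\le\delta|a| .
\end{equation}
\end{lemma}

\begin{proof}
Define $M_l$ on $V_l$ by $\langle f_a,M_lf_a\rangle=|a|^2$. By \eqref{norms}, $M_l\preceq CI$, and $l^{-1}\tr M_l\ge c$ for $l\ge2$. Put $B_l=M_l-(l^{-1}\tr M_l)I$ and $F_l=\|B_l\|_F^2$. Let $v=v_x$ for the chosen input, and let $\bar v=v/\|v\|$. The operator $M_{l-1}$ is the compression of $M_l$ to $v^\perp$, and recentering decreases the Frobenius norm. Hence
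\[
F_{l-1}\le F_l-2\langle\bar v,B_l^2\bar v\rangle+\langle\bar v,B_l\bar v\rangle^2 .
\]
By \eqref{poin}, with errors measured in conditional $L^2$,
\[
\|v\|^2=l+O(\sqrt l),\qquad\langle v,B_l^2v\rangle=F_l+O(\sqrt{F_l}),\qquad\langle v,B_lv\rangle=O(\sqrt{F_l}).
\]
Use $1/\|v\|^2\ge2/l-\|v\|^2/l^2$ in the middle term and regularity in the last. For large $l$ we obtain
\[
\E[F_{l-1}\mid\text{stage }l]\le F_l-\frac{2F_l}{l}+\frac{C(1+\sqrt{F_l})}{l}+\frac{CF_l}{l^{3/2}}\le\Big(1-\frac3{2l}\Big)F_l+\frac Cl .
\]
Since $F_N\le CN$, it follows that $\E F_l\le C+CN(l/N)^{3/2}$.

Write $\eps=6\gamma$ and $m_0=\lfloor N^{1-5\gamma}\rfloor$. Then $F_{m_0}\le N^{1-7\gamma}$ w.h.p. Let $E$ be the span of the eigenvectors of $B_{m_0}$ whose eigenvalues exceed $N^{-\gamma/4}$ in modulus. Its dimension is at most $N^{1-13\gamma/2}=o(m_1)$. The unit sphere of $E$ has a $1/2$-net of size $5^{\dim E}=e^{o(m_1)}$. Apply Lemma \ref{l1} to each point of the net, from stage $m_0$ to stage $m_1$. W.h.p.\ every unit $h\in V_{m_1}$ has a projection onto $E$ of norm at most $N^{-c}$, and so $|\langle h,B_{m_0}h\rangle|\le N^{-c}$. This gives the first bound, with $\varsigma^{-2}=m_0^{-1}\tr M_{m_0}$.

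The $2N+1$ functionals in the second bound have norm at most $C$ on $V_N$, by \eqref{norms}. Apply Lemma \ref{l1} to them from stage $N$ to stage $m_1$, and use the first bound.
\end{proof}

\begin{lemma}\label{l3}
Let $\cN\subset\R^N$ be a fixed subspace on which \eqref{geom} holds with $\delta=N^{-c}$. Then a uniform input $x$ can be coupled with a standard Gaussian vector $G$ in $\cN$ as follows. For some $c'>0$, all $a\in\cN$, and all orthogonal projections $\Pi$ onto $l$-dimensional subspaces of $\cN$,
\begin{align}
\|f_a(x)-\varsigma\langle a,G\rangle\|&\le N^{-c'}|a|,\label{lin}\\
\inf_{t\in\R}\E\big||\Pi\bs(x)|^2-\varsigma^2|\Pi G|^2-t\big|&\le N^{-c'}\sqrt l .\label{quad}
\end{align}
\end{lemma}

\begin{proof}
Let $\Pi_0$ project onto $\cN$, and let $p_j$ be its columns. Let $\rho=WW^T$, with columns $\rho_j$. By \eqref{geom}, the vectors $p_j$, $\Pi_0\rho_j$ and $\Pi_0\one$ have norm at most $\delta$. In particular $\dim\cN\le N\delta^2$.

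Let $B_s$ be a Brownian motion in $\R^d$, and set $x=\sqrt dB_1/|B_1|$. For $s<1$ put $\phi_s(t)=\E\sigma'(t+\sqrt{1-s}\,g)$. This function is bounded by $C$ and has Lipschitz constant at most $L_s=C(1-s)^{-1/2}$. With $D_s=\diag\phi_s(WB_s)$, define
\[
H_s=\int_0^s\Pi_0D_rW\,dB_r,\qquad\Sigma_s=\Pi_0D_s\rho D_s\Pi_0,\qquad\bar\Sigma_s=\E\Sigma_s .
\]
It\^o's formula gives $H_1=\Pi_0(\sigma(WB_1)-\mu_0\one)$. The martingale $H$ has covariance rate $\Sigma_s\preceq CI$.

\emph{Step 1: $\Sigma_s$ is nearly deterministic.} Put
\[
q_j=\Pi_0D_s\rho_j=\Pi_0\diag(\rho_j)\,\phi_s(WB_s).
\]
Its mean is $\mu_1\Pi_0\rho_j$. Its Jacobian in $B_s$ has Frobenius norm at most $CL_s\|\Pi_0\diag(\rho_j)\|_F\le CL_s\delta$. By the Gaussian Poincar\'e and concentration inequalities, $q_*=\max_j|q_j|$ satisfies $\|q_*\|\le CL_s\delta\sqrt{\log N}$. Also $q_*\le C$ always.

The derivative of $\Sigma_s$ with respect to $B_s$, in a direction $v$, is
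\begin{equation}\label{der}
\partial_v\Sigma_s=\sum_j(Wv)_j\,\phi_s'((WB_s)_j)\,(p_jq_j^T+q_jp_j^T).
\end{equation}
Since $\sum_jp_jp_j^T\preceq I$ and $\sum_jq_jq_j^T\preceq CI$, we have $\|\sum_j(p_jq_j^T+q_jp_j^T)^2\|\le C(\delta^2+q_*^2)$.

We use two standard inequalities. For independent standard Gaussian vectors $g,v$ and a smooth matrix-valued Lipschitz map $F$,
\[
\E\|F(g)-\E F\|\le\tfrac\pi2\,\E\|\partial_vF(g)\|
\]
\citep{pisier}. For fixed symmetric $N\times N$ matrices $A_j$,
\[
\E\Big\|\sum_jg_jA_j\Big\|\le C\sqrt{\log N}\,\Big\|\sum_jA_j^2\Big\|^{1/2}
\]
\citep{tropp}. By Jensen's inequality, the second also holds for Gaussian coefficients with covariance at most $CI$, such as $Wv$. Together they give $\E\|\Sigma_s-\bar\Sigma_s\|\le C\min(1,L_s^2\delta\log N)$.

By \eqref{der}, the gradient of $\tr\Pi\Sigma_s$ has squared norm at most $CL_s^2\sum_j|\Pi p_j|^2q_*^2=CL_s^2q_*^2\,l$. The standard deviation of this trace is thus at most $C\sqrt l\min(L_s,L_s^2\delta\sqrt{\log N})$. Integrating in $s$,
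\begin{equation}\label{int}
\int_0^1\E\|\Sigma_s-\bar\Sigma_s\|\,ds\le N^{-c},\qquad\int_0^1\E|\tr\Pi(\Sigma_s-\bar\Sigma_s)|\,ds\le N^{-c}\sqrt l .
\end{equation}

\emph{Step 2: the coupling.} On an extended space, write $H_s=\int_0^s\Sigma_r^{1/2}d\tilde B_r$ for a Brownian motion $\tilde B$ in $\cN$. The process $G_s=\int_0^s\bar\Sigma_r^{1/2}d\tilde B_r$ is Gaussian. We have $\|\Sigma_s^{1/2}-\bar\Sigma_s^{1/2}\|^2\le\|\Sigma_s-\bar\Sigma_s\|$. Hence \eqref{int} gives $\E\langle a,H_s-G_s\rangle^2\le N^{-c}|a|^2$ for all $s$.

By It\^o's formula,
\[
|\Pi H_1|^2-|\Pi G_1|^2=2\int_0^1\big\langle\Sigma_s^{1/2}\Pi H_s-\bar\Sigma_s^{1/2}\Pi G_s,\,d\tilde B_s\big\rangle+\int_0^1\tr\Pi(\Sigma_s-\bar\Sigma_s)\,ds .
\]
The first integrand has squared norm at most $C|\Pi(H_s-G_s)|^2+2\|\Sigma_s-\bar\Sigma_s\|\,|\Pi G_s|^2$. Its integrated mean is at most $N^{-c}l$, by \eqref{int}, the Cauchy--Schwarz inequality and boundedness of $\Sigma_s$. Therefore $\E\big||\Pi H_1|^2-|\Pi G_1|^2\big|\le N^{-c}\sqrt l$.

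\emph{Step 3: return to the sphere.} Write $B_1=\varrho x$. Then $\varrho$ is independent of $x$, and $\E(\varrho-1)^2\le C/d$. Given $\varrho$, apply \eqref{cov} to $\varphi(t)=\sigma(\varrho t)-\sigma(t)$, which satisfies $|\varphi(t)|\le C|\varrho-1||t|$. This yields
\[
\E|\Pi_0\bs(x)-H_1|^2\le C\delta^2+C(\delta^2+\dim\cN)/d\le C\delta^2 .
\]
So both estimates of Step 2 hold with $\Pi_0\bs(x)$ in place of $H_1$.

The first of them and \eqref{geom} show that the covariance $\mathbf C$ of $G_1$ satisfies $\|\mathbf C-\varsigma^2I\|\le N^{-c}$ on $\cN$. Set $G=\mathbf C^{-1/2}G_1$, which gives \eqref{lin}. The difference $|\Pi G_1|^2-\varsigma^2|\Pi G|^2$ is a quadratic form in $G$. Its matrix has rank at most $2l$ and norm at most $N^{-c}$, so its standard deviation is at most $2N^{-c}\sqrt l$. This gives \eqref{quad}.
\end{proof}

\subsection*{Reduction to independent variables}

Let $g_{l,j}\sim N(0,1)$ and $X_{l,j}\sim\chi^2_l$ be independent, for $l\ge1$ and $j\le K$. When $X\ge l/2$,
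\begin{equation}\label{taylor}
\Big|\log\Big(1+\frac{g^2}X\Big)-\frac{g^2}l\Big|\le\frac{2g^2|X-l|+2g^4}{l^2}.
\end{equation}
The right side has mean $O(l^{-3/2})$, and $X_{l,j}<l/2$ occurs only finitely often. Hence, almost surely,
\begin{equation}\label{summ}
\sum_{l\ge1}\max_{j\le K}\Big|\log\Big(1+\frac{g_{l,j}^2}{X_{l,j}}\Big)-\frac{g_{l,j}^2}l\Big|<\infty .
\end{equation}

\begin{lemma}\label{l4}
Consider any rule, and let $J_l$ be the index it chooses at stage $l$. W.h.p.\ $A$ has full row rank up to $n=N$. On an extended space there are variables $g_{l,j},X_{l,j}$ as above such that, uniformly over the stages $0\le m\le m_2$,
\begin{gather}
R_{RF}=(1+o_P(1))\,\Omega_m,\qquad S^2_{RF}=(1+o_P(1))\,(m/n)\,\Omega_m,\label{equiv}\\
\log\frac{\Omega_m}{\Omega_{m_2}}=\sum_{l=m+1}^{m_2}\log\Big(1+\frac{g_{l,J_l}^2}{X_{l,J_l}}\Big)+o_P(1).\label{sum}
\end{gather}
For uncertainty sampling, \eqref{sum} remains true with $J_l$ replaced by $J_l^*=\arg\max_jX_{l,j}$. For a mean rule, $J_l$ may be replaced by $J_l^*=J(-g_{l,1},\dots,-g_{l,K})$ at the cost of an error $o_P(\log N)$.
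\end{lemma}

\begin{proof}
By Lemmas \ref{l1} and \ref{l2}, we may condition on a history up to stage $m_2$ in which \eqref{geom} holds and $\Omega_{m_1}\le N^{-c}\Omega_{m_2}$. Consider a stage $l\le m_2$ at which $A$ has full row rank.

\emph{Step 1: comparison of the two interpolators.} Write $a_l=a_{m_1}+v$ and $\hat a=a_{m_1}+\hat v$, with $v,\hat v\in\cN_{m_1}$. Since $r_{m_1}\perp V_{m_1}$,
\[
\Omega_l=\Omega_{m_1}+\|f_v\|^2,\qquad\|y-\hat f\|^2=\Omega_{m_1}+\|f_{\hat v}\|^2 .
\]
By \eqref{norms}, $|a_{m_1}|^2\le C\Omega_{m_1}\le N^{-c}\Omega_l$. Minimality of $|\hat a|$ gives $|\hat v|\le|v|+2|a_{m_1}|$. Now \eqref{geom} shows that
\[
\Omega_l\le\|y-\hat f\|^2\le(1+N^{-c})\Omega_l,\qquad\varsigma^2|\hat a|^2=(1+O(N^{-c}))\,\Omega_l .
\]
It also gives $\E_x|\Pi_l\bs|^2=(1+O(N^{-c}))\varsigma^2l$. Since $\|y-\hat f\|^2=R_{RF}+\tau^2$ and $\Omega_l\ge N^c$, we obtain \eqref{equiv}.

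The difference $(y-\hat f)-r_l$ lies in $V_l$, so it is orthogonal to $r_l$. Its squared norm is thus at most $N^{-c}\Omega_l$. As $\|y\|\le C$,
\begin{equation}\label{mean}
\|\Omega_l^{-1/2}\hat f+e_l\|\le N^{-c}.
\end{equation}

\emph{Step 2: the Gaussian variables.} Attach to each candidate a vector $G$, by independent copies of the coupling of Lemma \ref{l3} for $\cN_{m_1}$. The function $f_v=r_{m_1}-r_l$ is orthogonal to $V_l$. Polarizing \eqref{geom} gives $|\Pi_lv|\le N^{-c}|v|$. Let $w_l$ be the unit vector in the direction of $-(I-\Pi_l)v$. For the $j$th candidate put
\[
g_{l,j}=\langle w_l,G\rangle,\qquad X_{l,j}=|\Pi_lG|^2 .
\]
Since $w_l\perp\cN_l$, these variables have the required joint law conditionally on the past. They are therefore independent across stages. Where this construction is unavailable, use fresh variables.

We have $e_l=\Omega_l^{-1/2}(r_{m_1}-f_v)$. Also $k_l=(1+O(\delta))\varsigma^{-2}|\Pi_l\bs|^2$ pointwise, by \eqref{geom}. So \eqref{lin} gives, conditionally on the past and for each candidate,
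\begin{equation}\label{close}
\|e_l-g_{l,j}\|\le N^{-c},\qquad\E|k_l-X_{l,j}|\le N^{-c}l .
\end{equation}

Fix $M$. Outside an event of probability $Ce^{-cM}$, all $k_l$ and $X_{l,j}$ with $l>M$ are at least $l/2$. Then
\[
\Big|\log\Big(1+\frac{e^2}k\Big)-\log\Big(1+\frac{g^2}X\Big)\Big|\le\frac2l|e^2-g^2|+\frac{4g^2}l\min\Big(1,\frac{|k-X|}l\Big).
\]
By \eqref{close} and the Cauchy--Schwarz inequality, the right side has mean at most $N^{-c}/l$. Its sum over all stages and candidates tends to zero. In each of the remaining $M$ stages, \eqref{close} and $X_{l,j}>0$ show that $k_l>0$ w.h.p., so full rank persists. They also show that the two logarithms differ by $o_P(1)$. Letting $M\to\infty$ and using \eqref{rec} proves \eqref{sum}.

\emph{Step 3: the chosen index.} Uniformly in $l\ge1$ and $t$, we have $\PP(|\chi^2_l-t|\le\eta\sqrt l)\le C\sqrt\eta$. The shift in \eqref{quad} is the same for all candidates of a round. Thus uncertainty sampling has $J_l\ne J_l^*$ with conditional probability at most $\pi_N=N^{-c}$.

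A mean rule $J$ is scale invariant, and is constant near almost every point. By \eqref{mean} and \eqref{close}, it has $J_l\ne J_l^*$ with conditional probability at most $\pi_N=o(1)$, uniformly in $l$.

On the event used in Step 2, replacing $J_l$ by $J_l^*$ at stage $l>M$ costs at most $C\pi_N^{1/2}/l$ in mean. The total is $O(\pi_N^{1/2}\log N)$. At the last $M$ stages the indices agree w.h.p.
\end{proof}

\subsection*{Proof of Proposition \ref{p4}}

Take $\eps<\min(\eps_0/2,1/10)$. Item 3 follows from \eqref{equiv}. In a regular round, the logarithm of the factor in \eqref{rec} is at most $2e_l^2/l$. So the nonnegative variable $\log(\Omega_{m_2}/\alpha^2)$ has mean at most $4K\eps\log N+C$ for the killed process.

By \eqref{summ} and Lemma \ref{l4},
\[
\log R_{RF}=\log\Omega_{m_2}+\sum_{l=m+1}^{m_2}\frac{g_{l,J_l}^2}l+O_P(1).
\]
If the $Y_l$ are i.i.d.\ with mean $\theta$ and finite variance, then
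\[
\sum_{l=m+1}^{m_2}\frac{Y_l}l=\theta\log\frac N{m+1}-2\theta\eps\log N+O_P(1).
\]
For item 2, apply this to $Y_l=\min_jg_{l,j}^2$ and $Y_l=\max_jg_{l,j}^2$. For item 1, replace $J_l$ by $J_l^*$ and take $Y_l=g_{l,J_l^*}^2$, whose mean is $\E g_{J(g)}^2$ by symmetry. Divide by $\log(N/(m+1))\ge\eps_0\log N-1$ and let $d\to\infty$. Finally let $\eps\to0$, using Markov's inequality for $\log(\Omega_{m_2}/\alpha^2)$. \qed

\subsection*{Proof of Proposition \ref{p1}}

To identify the constant, we need the early stages exactly.

\begin{lemma}\label{l5}
Under uncertainty sampling, if $\eps$ is small enough, then $(m_2/N)\,\Omega_{m_2}\to\cS_0^2$ in probability.
\end{lemma}

\begin{proof}
The rule sees the inputs only through $Wx$. By rotation invariance, the law of $\Omega_{m_2}$ does not depend on the direction of $\beta$, so we take this direction uniform. We now condition on $W$ only. The design is independent of $\beta$, of $f_d^{NL}$ and of the noise at the chosen points.

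At stage $l$ put $Z=AU^{-1/2}$, $\Gamma_l=(ZZ^T)^{-1}$ and $\gamma(x)=\Gamma_lZz(x)$. Then $\E\gamma\gamma^T=\Gamma_l$. Block inversion gives
\begin{equation}\label{block}
\Gamma_{l-1}=\begin{pmatrix}\Gamma_l&0\\0&0\end{pmatrix}+\frac1{k_l(x)}\begin{pmatrix}-\gamma(x)\\1\end{pmatrix}\begin{pmatrix}-\gamma(x)\\1\end{pmatrix}^{T}.
\end{equation}

\emph{Step 1: $\Gamma_l$ is small.} Let $T_l=1+\tr\Gamma_l$. By \eqref{block},
\[
T_{l-1}=T_l+\frac{1+|\gamma|^2}{k_l},\qquad
\|\Gamma_{l-1}\|_F^2=\|\Gamma_l\|_F^2+\frac{2\gamma^T\Gamma_l\gamma}{k_l}+\frac{(1+|\gamma|^2)^2}{k_l^2}.
\]
At the chosen point, $(1+|\gamma|^2)^2$ has conditional mean at most $CT_l^2$, and $\gamma^T\Gamma_l\gamma$ has conditional mean at most $K\|\Gamma_l\|_F^2$. Iterating gives $\E T_l^2\le(N/l)^C$, and then $\E\|\Gamma_l\|_F^2\le C(N/l)^C/N$. Here $C$ does not depend on $\eps$. The Frobenius norm increases with time. So for small $\eps$, w.h.p.,
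\begin{equation}\label{gsmall}
\|\Gamma_l\|_F\le N^{-2/5}\quad\text{for all }l\ge m_2 .
\end{equation}

\emph{Step 2: two traces.} Let $\mathbf B$ have rows $b(x_i)$, for the chosen inputs. It is a submatrix of a matrix with $KN$ independent subgaussian rows, so $\|\mathbf B\|\le C\sqrt N$ at all stages w.h.p. Put $T_l'=d^{-1}(\E|b|^2+\tr\mathbf B^T\Gamma_l\mathbf B)$. By \eqref{block}, $T$ and $T'$ increase by $v/k_l$ and $v'/k_l$, where
\[
v(x)=1+|\gamma(x)|^2,\qquad v'(x)=d^{-1}|b(x)-\mathbf B^T\gamma(x)|^2 .
\]
At a fresh input these have means $T_l$ and $T_l'$, because $\E bz^T=0$. Both means are at least $c$. As long as \eqref{gsmall} and the bound on $\mathbf B$ hold, $\sqrt v$ and $\sqrt{v'}$ are $CN^{-1/5}$-Lipschitz.

By \eqref{conc}, w.h.p.\ the ratios $v/T_l$, $v'/T_l'$ and $k_l/l$ equal $1+O(N^{-1/6})$ at all candidates of all stages $l>m_2$. Each trace is thus multiplied by $1+(1+O(N^{-1/6}))/l$ at stage $l$. Since $T_N=1$ and $T_N'\to u$,
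\begin{equation}\label{traces}
(m_2/N)\,T_{m_2}\to1,\qquad(m_2/N)\,T'_{m_2}\to u .
\end{equation}

\emph{Step 3: the labels.} Let $\xi$ list the values of $y-Py$ on the training set. Then $\Omega_{m_2}=\alpha^2+\xi^T\Gamma_{m_2}\xi$. Following \eqref{split}, write $\xi=\xi_0+\xi_1$, where $\xi_0$ lists the values of $h_0$. Summing over all candidates gives $\E|\xi_0|^2\le C$. Hence $\xi_0^T\Gamma_{m_2}\xi_0\to0$, by \eqref{gsmall}.

Apply \eqref{geg} to the $KN$ candidate inputs. It shows that, given the design, $\xi_1$ is centered with covariance
\[
d^{-1}|\beta|^2\,\mathbf B\mathbf B^T+(F_*^2+\tau^2)I+o_P(1),
\]
where the error is in operator norm. Moreover, $\xi_1$ is a sum of bounded linear images of three independent vectors. One is uniform on the sphere of radius $\sqrt d$, one is standard Gaussian, and one is the noise. The conditional variance of $\xi_1^T\Gamma_{m_2}\xi_1$ is therefore at most $C\|\Gamma_{m_2}\|_F^2\to0$. By \eqref{traces}, its conditional mean is $(\cS_0^2+o_P(1))N/m_2$. The cross term with $\xi_0$ is negligible by the Cauchy--Schwarz inequality.
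\end{proof}

Put $g_l=g_{l,J_l^*}$ and $X_l=X_{l,J_l^*}$, with $J_l^*=\arg\max_jX_{l,j}$. These have the joint law used in \eqref{Xi}. The series $\sum_l(g_l^2-1)/l$ converges almost surely. Together with \eqref{summ}, this shows that
\[
\sum_{l\ge2}\Big[\log\Big(1+\frac{g_l^2}{X_l}\Big)-\log\frac l{l-1}\Big]
\]
converges almost surely. So the limit \eqref{Xi} exists in $(0,\infty)$. For small $\eps$, Lemmas \ref{l4} and \ref{l5} give
\[
\frac{R_{RF}}N=(1+o_P(1))\,\frac{\cS_0^2}{m_2}\prod_{l=m+1}^{m_2}\Big(1+\frac{g_l^2}{X_l}\Big).
\]
For fixed $m$ this is item 1. If $m\to\infty$, the tail of the series vanishes, so the product is $(1+o_P(1))m_2/m$. This is item 2. \qed

\subsection*{Proof of Proposition \ref{p2}}

For $K=1$, the reciprocal of the $l$th factor is $\mathrm{Beta}(l/2,1/2)$. The product of these reciprocals is $\mathrm{Beta}((m+1)/2,(M-m)/2)$. Multiplied by $M$, it converges in law to $\chi^2_{m+1}$. This proves item 1.

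As $t\to0$, $\PP(X_l\le t)$ is of order $t^{Kl/2}$. So $\E X_l^{-1}<\infty$ exactly when $Kl\ge3$. If $K(m+1)\le2$, the first factor of \eqref{Xi} has infinite mean and is independent of the rest. Otherwise all factors have finite means, at most $1+1/(l-2)$ for $l\ge3$, and Fatou's lemma gives $\E\,\Xi_{K,m}<\infty$. This proves item 2.

For item 3, put $L=\log K$ and fix $T>1$. For $l\ge L$ we have $\E|X_l-l|\le C\sqrt{lL}$. By \eqref{taylor}, the factors with $l>TL$ give
\[
\log(L\,\Xi_{K,m})=\sum_{m<l\le TL}\log\Big(1+\frac{g_l^2}{X_l}\Big)-\log T+O_P(T^{-1/2}),
\]
uniformly in large $K$. Next, $\PP(X_l<L)\le\PP(\chi^2_1<L)^K\le\exp(-K^{1/3})$ for large $K$. So $X_l\ge L$ for all $l\le TL$, with probability tending to one. The sum then equals $\sum_{m<l\le TL}X_l^{-1}+o_P(1)$.

Let $I(x)=x-1-\log x$, and let $x(t)>1$ solve $tI(x)=2$. By Cram\'er's theorem, $X_l/l\to x(t)$ in probability when $l/L\to t>0$. By bounded convergence, the sum tends to
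\[
\int_0^T\frac{dt}{t\,x(t)}=\int_{x(T)}^\infty\frac{I'(x)}{xI(x)}\,dx=\frac{\log(T/2)}{x(T)}+\int_{x(T)}^\infty\frac{\log I(x)}{x^2}\,dx .
\]
Since $x(T)=1+O(T^{-1/2})$, letting $T\to\infty$ gives $\log(L\,\Xi_{K,m})\to\log c_*$. \qed

\subsection*{Proof of Proposition \ref{p3}}

Condition on a $W$ for which $z$ is $C$-Lipschitz. The process is not killed in this proof. Let $m=\lceil\kappa\Lambda\rceil$, where $\kappa$ is a large constant depending on $\eta$. Take the constant in the proposition so small that $m\le N/8$. For $m\le l\le N$ set
\[
\omega_l=(\Lambda/l)^{1/4},\qquad t_l=\omega_l^3\,l,\qquad\ell_l=\omega_l\,l^2/N .
\]
At stage $l$, let $Z=AU^{-1/2}$, $\Gamma=(ZZ^T+\ell_lI)^{-1}$ and $T_l=1+\tr\Gamma$.

\emph{Step 1: growth of the trace.} Adding a row $z$ at fixed ridge changes $\Gamma$ as in \eqref{block}, now with
\[
\gamma=\Gamma Zz,\qquad k=\ell_l+z^T(I-Z^T\Gamma Z)z .
\]
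For a fresh row, $\E(1+|\gamma|^2)=T_l-\ell_l\tr\Gamma^2$ and $\E k=l+\ell_lT_l$. Also $\|\Gamma Z\|^2\le1/\ell_l$ and $0\preceq I-Z^T\Gamma Z\preceq I$. By \eqref{conc}, with probability at least $1-2Ke^{-t_l}$ all candidates satisfy
\[
1+|\gamma|^2\ge T_l-\ell_l\tr\Gamma^2-C\sqrt{t_lT_l/\ell_l},\qquad
k\le\bar k:=\big(\sqrt{l+\ell_lT_l}+C\sqrt{t_l}\big)^2 .
\]
We have $2K\le e^\Lambda$ and $t_l=\Lambda(l/\Lambda)^{1/4}$. So the failure probabilities sum to at most $\eta/3$ over $l>m$ when $\kappa$ is large, uniformly in $\Lambda\ge\log2$.

After adding the row, lower the ridge to $\ell_{l-1}\le(1-1/l)\ell_l$. The trace is convex in the ridge, and adding a row does not decrease $\tr\Gamma^2$. This step therefore adds at least $(\ell_l/l)\tr\Gamma^2\ge(\ell_l/\bar k)\tr\Gamma^2$ to the trace. The two terms in $\tr\Gamma^2$ cancel, and
\[
T_{l-1}\ge T_l+\frac{T_l-C\sqrt{t_lT_l/\ell_l}}{\bar k}.
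\]

Put $Y_l=(l+1)T_l/(N+1)$, so that $Y_N=1$. If $1/2\le Y_l\le2$, then $\ell_lT_l$ is of order $\omega_ll$. In that case $\sqrt{t_l/(\ell_lT_l)}\le C\omega_l$ and $\bar k\le(1+C\omega_l)l$, which gives $Y_{l-1}\ge(1-C\omega_l/l)Y_l$. If $Y_l>2$, then $Y_{l-1}\ge1$, because $T_{l-1}\ge T_l$. Since $\sum_{l>m}\omega_l/l\le C\kappa^{-1/4}$, induction gives $Y_m\ge1/2$ for large $\kappa$. Hence $\tr\Gamma\ge N/(8m)$ at stage $m$.

\emph{Step 2: the final design.} Let $Z$ now contain all $n\ge N-m$ rows. Let $s_1,\dots,s_r$ be its nonzero singular values. Adding rows at fixed ridge increases the trace, so
\[
\Psi:=\sum_{i\le r}\frac1{s_i^2+\ell_m}\ge\frac N{8m}-\frac{n-r}{\ell_m}.
\]
By \eqref{conc}, a candidate at stage $l$ lies in the span of the earlier rows with probability at most $Ce^{-cl}$. So with probability at least $1-\eta/3$ we have $n-r\le C_\eta\Lambda$, where $C_\eta$ does not depend on $\kappa$. On the other hand, $\ell_mN/m=\omega_mm\ge\kappa^{3/4}\Lambda$. For large $\kappa$ we conclude that
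\[
\Psi\ge\frac N{16m},\qquad\ell_m\Psi\ge\frac{\kappa^{3/4}\Lambda}{16}.
\]

\emph{Step 3: the risk.} Write $Pf_d=\langle w,z\rangle$. Then $R_{RF}\ge|U^{1/2}A^+\mathbf y-w|^2$. Projecting onto the row space of $Z$ gives $R_{RF}\ge|Z^+\mathbf y-Z^+Zw|^2$. Now apply the contraction that turns $Z^+$ into the matrix $D$ with the same singular vectors and singular values $(s_i^2+\ell_m)^{-1/2}$. We obtain
\[
R_{RF}\ge|h+D\boldsymbol\epsilon|^2,\qquad\|D\|_F^2=\Psi,\qquad\|D\|^2\le1/\ell_m .
\]
Here $\boldsymbol\epsilon$ is the training noise, and $h$ depends only on $W$, $f_d$ and the design. The rule is label-blind, so the entries of $\boldsymbol\epsilon$ are i.i.d.\ given these.

The variable $|h+D\boldsymbol\epsilon|^2$ has conditional mean $|h|^2+\tau^2\Psi$ and conditional variance at most $C(|h|^2+\Psi)/\ell_m$. By Chebyshev's inequality, it is below $\tau^2\Psi/2$ with probability at most $C/(\ell_m\Psi)$. This is less than $\eta/3$ for large $\kappa$. Thus $R_{RF}\ge\tau^2N/(32m)\ge cN/\Lambda$ with probability at least $1-\eta-o(1)$. \qed

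\end{document}
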